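# Nearly Instance-Optimal Matching-Based Load Balancing in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matching-based load balancing, each node exchanges load with at most one neighbor per round. In dynamic networks, this problem has been studied one adversary at a time. We treat at once all adaptive adversaries that choose, in each round, a distribution over graphs from a fixed set closed under relabeling the nodes. These include the worst-case adversary and the smoothed one.

We show that a single local greedy algorithm is nearly optimal for *every* such set and *every* initial load vector, continuous or integral. Suppose that some matching-based algorithm reduces the gap between the largest and smallest loads to $\tau$ in expected time $t$, where $\tau\ge1$ for integral loads. Then the greedy algorithm reduces the gap to $O(\tau)$ in expected time $t\cdot\operatorname{polylog}(n)\cdot\log(\mathrm{gap}_0/\tau)$, where $\mathrm{gap}_0\ge 2\tau$ is the initial gap. The competing algorithm may be centralized and may deliberately unbalance loads. The greedy algorithm uses polylogarithmically many message exchanges per round, and a variant for bounded-degree graphs uses constantly many.

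For noiseless families of connected graphs, we also determine up to constant factors the best integral gap and the time needed for high-accuracy continuous balancing. The latter result assumes that a matching analogue of the spectral gap is below an absolute constant.

## 1 Introduction

In the load balancing problem, $n$ nodes hold a total load $T$ and wish to share it evenly by moving it along the edges of a network. The loads are either *continuous* (arbitrarily divisible) or *integral*. The *gap* is the difference between the largest and the smallest load, and the goal is to bring it down to a given value $\tau$.

**Locality.** Moving load is far more expensive than announcing its size. Following Dinitz, Fineman, Gilbert and Newport [4], we consider *matching-based* algorithms. In each round, a node may send messages to all its neighbors, but may exchange load with only one of them.

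**Dynamic networks.** Suppose that an adversary chooses a new connected graph in every round. Continuous loads can then be balanced in $\tilde O(n^2)$ rounds, and $\Omega(n^2)$ rounds are necessary [4]. For integral loads, Gilbert, Meir, Paz and Schwartzman [9] showed that an adversary which keeps re-sorting a path maintains a gap of $n-1$ forever.

**Beyond the worst case.** The same authors showed that if about $k$ random edges are flipped in each round, integral loads can be balanced in $\tilde O(n^2/k)$ rounds. So the complexity depends heavily on the power of the adversary. However, uniform noise is only one way to limit this power. The graphs may be planar, or have small diameter, or be perturbed only locally. The initial loads may also be far from the worst possible. Each such assumption seems to call for a new algorithm and a new lower bound.

### 1.1 Results

We describe the power of the adversary by an *environment*: a set of distributions over graphs that is closed under relabeling the nodes. In each round the adversary inspects the loads and picks one of these distributions. We address three questions about matching-based algorithms.

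1. **Does the best algorithm depend on the environment or on the initial loads?** Up to a constant factor in the gap and logarithmic factors in the time, it does not.
2. **What determines the time of continuous balancing on a given family of graphs?** A matching analogue of the spectral gap does.
3. **What determines the achievable integral gap on a given family of graphs?** The largest diameter does.

#### 1.1.1 One algorithm for all environments

Fix an environment and initial loads with gap $\mathrm{gap}_0\ge2\tau$, where $\tau\ge1$ in the integral case. Let $\mathrm{OPT}$ be the expected time in which the best matching-based algorithm reaches gap $\tau$ against its worst adversary. This algorithm may be centralized and designed for the instance. We give a local algorithm, Greedy, which knows nothing about the environment and reaches gap $O(\tau)$ in expected time

$$O\left(\mathrm{OPT}\cdot\log^7 n\cdot\log\frac{\mathrm{gap}_0}{\tau}\right)$$

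(Theorem 11). For continuous loads, the exponent $7$ improves to $4$. The theorem also turns a lower bound for Greedy, in any environment, into a lower bound for all matching-based algorithms.

Greedy spends polylogarithmically many message exchanges on choosing each matching, whereas [4, 9] allow only constantly many. On bounded-degree graphs, the theorem also holds for plain random matchings, which fit that stricter model.

The main difficulty is that a competitor can profit from making the loads *less* balanced. Let the network be $K_4$ minus an edge, with integral loads $(2,1,1,0)$. If the adversary keeps $2$ and $0$ non-adjacent, averaging never reduces the gap. But an algorithm can then turn $(1,1)$ into $(2,0)$. In the next round it can always match both $2$s to $0$s and balance perfectly. Thus, some loss in the gap is unavoidable for integral algorithms that only average.

The proof has two parts. First, we show that a single round in which Greedy makes little expected progress reveals a *barrier*: many nested cuts across which little load can flow. Second, we show that a relabeling adversary can use a barrier to delay every algorithm, even one whose loads look nothing like those of Greedy.

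#### 1.1.2 Tight bounds for graph families

Let $\mathcal F$ be a family of connected graphs closed under relabeling, with no noise. Define

$$\lambda(\mathcal F)=\min_{G\in\mathcal F}\ \min_{f\ne0,\ \sum_v f_v=0}\ \max_{M\text{ a matching of }G}\ \frac{\sum_{uv\in M}(f_u-f_v)^2}{\sum_v f_v^2}.$$

If $T/\tau\ge n^2$ and $\lambda(\mathcal F)$ is below an absolute constant, then the worst-case time of continuous balancing is

$$\Theta\left(\frac{\log(T/\tau)}{\lambda(\mathcal F)}\right)$$

(Theorem 12). For integral loads, the best gap that can be guaranteed lies between $\lfloor D/2\rfloor$ and $D$, where $D$ is the largest diameter in $\mathcal F$ (Theorem 13). Greedy attains both upper bounds.

### 1.2 Related work

The closest works are [4] and [9]. Their lower bounds are proved on specially constructed networks, and their upper bounds are not compared with the optimum for a given instance. We use several of their ideas. Preferring large differences and flipping a coin to choose between sending and receiving come from [4]. Splitting a node into a sender and a receiver, reducing the gap in phases, and tracking prefix sums under a sorting adversary come from [9]. Smoothed dynamic networks were introduced in [5] and extended in [12].

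Random matchings on static graphs were analyzed by Ghosh and Muthukrishnan [8]. Sauerwald and Sun [16] showed that they reach a constant integral gap on regular graphs, and [3] gives tight bounds for the complete graph. Aiello et al. [1] and Ghosh et al. [7] studied local algorithms that move one token per edge per round, with bounds in terms of expansion. Quadratic lower bounds on static paths are known for restricted classes of algorithms [6, 14]. The goal of competing with the best algorithm for each network is familiar from work on universal optimality [10].

The parameter $\lambda$ is, up to constants, a one-dimensional version of Roch's dual formulation of the fastest mixing Markov chain [15]. Olesker-Taylor and Zanetti [13] related this formulation to vertex expansion. Their proof also uses greedy directed matchings to handle all level sets of a function together. Our scale-by-scale induction in Claim 10 follows the pattern of De Giorgi's iteration.

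**Recent developments.** Shiraga and Kijima [17] analyzed random matchings on edge-Markovian graphs. Berenbrink et al. [2] obtained integral gap $3$ on arbitrary static graphs within the standard spectral time bound. In both works the network does not react to the loads, and the bounds concern particular averaging processes.

## 2 Preliminaries

**Model.** Let $V$ be a set of $n\ge2$ nodes. An *environment* $\mathcal E$ is a nonempty set of distributions over graphs on $V$ that is closed under permutations of $V$. The graphs need not be connected. A round proceeds as follows.

1. The adversary, knowing the entire past, chooses $\mathcal D\in\mathcal E$, possibly at random.
2. A graph $G\sim\mathcal D$ is drawn.
3. The algorithm chooses a matching of $G$, and each matched pair redistributes its total load arbitrarily. In the integral case, the loads must remain integers.

A family of graphs is an environment of point masses. The $k$-smoothings of all connected graphs [9, 12] also form an environment.

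Given $\mathcal E$, the initial loads and $\tau>0$, let $\mathrm{OPT}$ be the infimum over algorithms of the supremum over adversaries of the expected number of rounds until the gap is at most $\tau$. In the integral case we always assume $\tau\ge1$. We write $\log$ for $\log_2$. All hidden constants are absolute, and we fix $C_0=20000$ without trying to optimize it.

**Prefix sums.** We subtract the average $T/n$ from all loads, so load vectors sum to zero. The initial vector is denoted $x_0$. Loads take values in a set $\Gamma$ of *levels*. In the continuous case, $\Gamma=\mathbb R$ and $\nu$ is the Lebesgue measure. In the integral case, $\Gamma=\mathbb Z-T/n$ and $\nu$ is the counting measure.

Let $P_k(x)$ be the sum of the $k$ largest entries of a vector $x$. For a load vector, $P_k(x)$ is concave in $k$ and vanishes at $k=0$ and $k=n$. Hence it is nonnegative, and

$$P_j(x)\le \tfrac jk P_k(x)\quad(1\le k\le j),\qquad\quad P_j(x)\le3P_k(x)\quad(j\le k\le 2n/3).\tag{1}$$

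We write $y\preceq x$ if $P_k(y)\le P_k(x)$ for all $k$.

**Averaging.** To *average* an edge is to split the load of its endpoints as evenly as possible. This never increases any $P_k$. Write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. For an edge $e=uv$ with $x_u\ge x_v$, define

$$\Psi_x(h)=\sum_{w\in V}(x_w-h)_+,\qquad t_e(h)=\big(\min\{x_u-h,\ h-x_v\}\big)_+ .$$

We say that $e$ *straddles* $h$ if $x_u>h>x_v$. The identity

$$(x_u+x_v-2h)_+=(x_u-h)_++(x_v-h)_+-t_e(h)\tag{2}$$

shows that averaging $e$ decreases $\Psi_x(h)$ by exactly $t_e(h)$ for every $h\in\Gamma$. This includes the integral case, since an averaged edge straddles no level.

An edge *crosses* a set if exactly one of its endpoints lies in the set. The next lemma is all that we use about the competing algorithm.

**Lemma 1.** *Let $x'$ be obtained from $x$ by redistributing load along a matching $M$. Let $S$ be a set of $j$ heaviest nodes in $x$, and let $h$ be the $k$-th largest entry of $x'$. Then*

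$$P_k(x')\ge P_j(x)+(k-j)h-\sum_{e\in M\text{ crossing }S}t_e(h).$$

*Moreover, if $k\le 2n/3$ then $P_k(x')\ge k|h|/2$.*

*Proof.* We have $P_k(x')=kh+\Psi_{x'}(h)$. A matched pair $e=uv$ contributes at least $(x_u+x_v-2h)_+$ to $\Psi_{x'}(h)$. If $e$ does not cross $S$, this is at least $\sum_{w\in e\cap S}(x_w-h)$. If $e$ crosses $S$, then by (2) it is at least the same sum minus $t_e(h)$. An unmatched node $w$ contributes $(x_w-h)_+$. Summing gives the first claim.

If $h\ge0$, then $P_k(x')\ge kh$. If $h<0$, the other $n-k$ entries are at most $h$, so $P_k(x')\ge(n-k)|h|\ge k|h|/2$. ∎

## 3 Greedy load balancing

### 3.1 The algorithm

Let $y$ be the current load vector. Orient each edge from its heavier endpoint, the *tail*, to its lighter endpoint, the *head*. The *length* $d(e)$ is the difference between their loads. Set

$$\eta=\frac1{512\log n},\qquad d_0=\begin{cases}2&\text{for integral loads,}\\ \tau/(4n^2)&\text{for continuous loads.}\end{cases}$$

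An edge is *long* if $d(e)\ge d_0$, and *short* otherwise.

**Definition 2.** For $\epsilon\ge0$, a set $Q$ of long edges is an *$\epsilon$-cover* if:

- each node is the tail of at most one edge of $Q$ and the head of at most one; and
- for each long edge $e$, some $q\in Q$ has the same tail or the same head as $e$, and $d(q)\ge(1-\epsilon)d(e)$. We say that $q$ *covers* $e$.

A $0$-cover always exists: scan the long edges from longest to shortest, and add each one that keeps the first condition true.

**Algorithm Greedy.** In each round:

1. Compute an $\eta$-cover $Q$.
2. Each node becomes a sender or a receiver by flipping a fair coin.
3. Average every edge of $Q$ whose tail is a sender and whose head is a receiver.

The averaged edges form a matching, and each edge of $Q$ is averaged with probability $1/4$.

To compute $Q$ locally, split each node into a tail copy and a head copy. Group the long edges into classes with lengths in $[d_0(1+\eta)^i,d_0(1+\eta)^{i+1})$. Process the classes from longest to shortest, each time adding a maximal matching between the copies that are still free. A maximal matching can be found in $O(\log n)$ message exchanges with high probability [11], and at most $n^2$ classes are nonempty. So, with probability at least $1/2$, we obtain an $\eta$-cover within $O(\log^2n\cdot\log(2+T/d_0))$ exchanges. A failed attempt still satisfies the first condition of Definition 2. The nodes need to know only $n$, $d_0$ and $T$.

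Our analysis uses just the following property.

**Definition 3.** An algorithm is *$\beta$-greedy* if it changes loads only by averaging the edges of a matching, and, given the past and the current graph, every nonnegative weight function $a$ on the edges satisfies

$$\mathbb E\sum_{e\text{ averaged}}a(e)\ \ge\ \beta\min_{Q\text{ an }\eta\text{-cover}}\ \sum_{q\in Q}a(q).$$

Greedy, implemented as above, is $\frac18$-greedy. For graphs of degree at most $\Delta$, consider instead the algorithm in which each sender proposes to a random neighbor and each receiver accepts a random proposal. It averages every edge with probability at least $1/(4\Delta^2)$, so it is $1/(4\Delta^2)$-greedy.

### 3.2 Analysis

Fix a vector $y\in\Gamma^V$ with sum zero. For a level $\theta$, let $S_\theta=\{v:y_v>\theta\}$ and $k_\theta=|S_\theta|$. For each graph $G$, fix a $0$-cover $Q^*(G)$ with respect to $y$. Given a set $\Theta$ of levels, we call the sets $S_\theta$ with $\theta\in\Theta$ *cuts*, and define

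$$\operatorname{span}(e)=\nu\{\theta\in\Theta:e\text{ crosses }S_\theta\}\le d(e).$$

**Definition 4.** A triple $(y,\mathcal D,\Theta)$ with $\mathcal D\in\mathcal E$ is a *$\gamma$-barrier* if every $\theta\in\Theta$ satisfies $1\le k_\theta\le2n/3$ and

$$\mathbb E_{G\sim\mathcal D}\sum_{q\in Q^*(G)\text{ crossing }S_\theta}\operatorname{span}(q)\ \le\ \gamma k_\theta.\tag{3}$$

In the continuous case, we also require that no short edge crosses a cut.

Fix a scale $\psi\ge C_0\tau$, and let $I=\Gamma\cap[\psi/2,3\psi/4]$. We measure progress by the potential

$$\phi(y)=\int_I\ln\big(\psi+\Psi_y(h)\big)\,d\nu(h).$$

Because of the logarithm, a level counts even when very few nodes lie above it.

**Lemma 5.** *Suppose that $\|y\|_\infty\le\psi$ and $\max_v y_v>3\psi/4$. Suppose also that one round of a $\beta$-greedy algorithm from $y$, with $G\sim\mathcal D$, decreases $\phi$ by at most $\beta\delta\psi$ in expectation. Then there is $\Theta\subseteq I$ with $\nu(\Theta)\ge\psi/16$ such that $(y,\mathcal D,\Theta)$ is a $\gamma$-barrier with $\gamma=O(\delta\psi\log^2n)$.*

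*Proof.* Let $h\in I$. Clearly $k_h\ge1$. As $y$ sums to zero, $k_h\psi/2\le(n-k_h)\psi$, so $k_h\le2n/3$. Also, $\psi+\Psi_y(h)\le2\psi k_h$. Define

$$\operatorname{gain}(e)=\int_I\frac{t_e(h)}{k_h}\,d\nu(h).$$

By concavity of the logarithm, $\phi$ decreases by at least $1/(2\psi)$ times the total gain of the averaged edges. Let $Q$ be an $\eta$-cover of $G$ with minimum total gain. Definition 3 gives

$$\mathbb E\sum_{q\in Q}\operatorname{gain}(q)\le2\delta\psi^2.\tag{4}$$

**Regular levels.** Let $\omega=\psi/(64\log n)$, rounded up to an integer in the integral case. Call $\theta\in I$ *regular* if:

- every level in $(\theta-\omega,\theta+2\omega)$ lies in $I$;
- every such level $h$ satisfies $k_h\le2k_\theta$; and
- in the continuous case, no entry of $y$ lies in $(\theta-d_0,\theta]$.

The first condition excludes measure at most $3\omega$. The third excludes measure at most $nd_0\le\tau$, and ensures that no short edge crosses $S_\theta$.

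If the second condition fails, then some power of two $K\in[2,n]$ satisfies $k_\theta<K\le k_h$ for a level $h>\theta-\omega$. So the $K$-th largest entry of $y$ lies in $(h,\theta]$. For a fixed $K$, this confines $\theta$ to a set of measure $\omega$ in the continuous case, and $\omega-1$ in the integral case. Both are at most $\psi/(64\log n)$, so the second condition excludes measure at most $\psi/64$. Altogether, the regular levels have measure at least $3\psi/16-5\tau\ge\psi/8$.

**Comparing the two covers.** For $e\in Q^*(G)$, let $\operatorname{cost}(e)$ be the integral of $d(e)/k_\theta$ over the regular levels $\theta$ for which $e$ crosses $S_\theta$. If there are such levels, choose one with the smallest $k_\theta$. Then $\operatorname{cost}(e)\le d(e)^2/k_\theta$.

Identify each edge with the interval between the loads of its endpoints. The interval of $e$ contains $\theta$, and $d(e)\le2\psi$. So it meets $J=[\theta-\omega,\theta+2\omega]$ in an interval of length

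$$\ell\ge\min\{d(e),\omega\}\ge\frac{d(e)}{128\log n}.$$

In the integral case $\ell\ge2$, because $e$ contains $[\theta,\theta+1]$, $d(e)\ge2$ and $\omega\ge1$.

Let $q\in Q$ cover $e$. Then $q$ contains all of $e$ except for an end piece of length at most $\eta d(e)\le\ell/4$. Thus $q\cap J$ has length $\ell'\ge3\ell/4$. In the integral case $\ell'$ is an integer, so $\ell'\ge2$.

Every level $h$ in the interior of $q\cap J$ lies in $I$ and has $k_h\le2k_\theta$. Moreover, $t_q(h)$ is at least the distance from $h$ to the nearer end of $q\cap J$. This distance integrates to $\ell'^2/4$ in the continuous case, and to $\lfloor\ell'^2/4\rfloor\ge\ell'^2/5$ in the integral case. Therefore

$$\operatorname{gain}(q)\ge\frac{\ell'^2}{10k_\theta}=\Omega\left(\frac{\operatorname{cost}(e)}{\log^2n}\right).$$

Each $q$ covers at most two edges of $Q^*(G)$. Hence (4) gives

$$\int_{\theta\text{ regular}}\frac1{k_\theta}\ \mathbb E\sum_{e\in Q^*(G)\text{ crossing }S_\theta}d(e)\ d\nu(\theta)=\mathbb E\sum_{e\in Q^*(G)}\operatorname{cost}(e)=O(\delta\psi^2\log^2n).$$

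By Markov's inequality, the integrand is $O(\delta\psi\log^2n)$ on a set $\Theta$ of regular levels of measure at least $\psi/16$. ∎

## 4 Barriers delay every algorithm

Most of this section is devoted to the following lemma. Its proof does not use the nonnegativity of the original loads.

**Lemma 6.** *Let $\psi\ge C_0\tau$. Let $(y,\mathcal D,\Theta)$ be a $\gamma$-barrier with $\Theta\subseteq[\psi/2,3\psi/4]$ and $\nu(\Theta)\ge\psi/16$. If $y\preceq x_0$, then*

$$\mathrm{OPT}=\Omega\left(\frac{\psi}{\gamma\log n}\right)\text{ for continuous loads,}\qquad \mathrm{OPT}=\Omega\left(\frac{\psi}{\gamma\log^4 n}\right)\text{ for integral loads.}$$

*For $\gamma=0$, this means that $\mathrm{OPT}=\infty$.*

### 4.1 The adversary

Fix any $\gamma$-barrier, and think of the vertices of $G\sim\mathcal D$ as *positions*. The cuts are nested, so they divide the positions into nonempty *layers*, ordered from high to low values of $y$.

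In each round, the adversary assigns the nodes to layers in decreasing order of their current loads. Within each layer, it places the nodes in *uniformly random* order. It then plays the corresponding relabeling of $\mathcal D$.

The random order matters. An algorithm may collect all its excess load at one node and all its deficit at another. A single edge between these two nodes would then balance the network.

We index the current load vector $x$ by positions. The graph $G\sim\mathcal D$ is then independent of the random order, and each cut $S_\theta$ holds $k_\theta$ heaviest nodes. The terms long, short, head and tail refer to $y$, while $t_e$ and straddling refer to $x$.

For $R>0$ and a matching $M$, let

$$\operatorname{loss}_\theta(M)=\sum_{\text{long }e\in M\text{ crossing }S_\theta}\ \max_{|h|\le R}t_e(h).$$

For a power of two $K$, let $\Theta_K=\{\theta\in\Theta:K\le k_\theta<2K\}$. At most $2\log n$ of these sets are nonempty.

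**Lemma 7.** *If $\Theta_K\neq\emptyset$, then over the choice of $G$ and of the random order,*

$$\mathbb E\ \max_M\int_{\Theta_K}\operatorname{loss}_\theta(M)\,d\nu(\theta)=O\big(\gamma\,(KR+P_K(x))\big).$$

*Proof.* Say that $q\in Q^*(G)$ *meets* a real number $h$ if the layer of its tail contains a load above $h$ and the layer of its head contains a load below $h$. This does not depend on the order within the layers.

Let $e$ be a long edge that crosses a cut, with tail $u$ and head $v$, so that $x_u\ge x_v$. Let $q\in Q^*(G)$ cover $e$. Then $q$ crosses every cut that $e$ crosses, and meets every $h$ that $e$ straddles. We claim that

$$\max_{|h|\le R}t_e(h)\le B(q):=\int_{-R}^R\mathbf 1[q\text{ meets }h]\,dh+\mathbf 1[q\text{ meets }0]\Big((x_{\operatorname{tail}(q)})_++(x_{\operatorname{head}(q)})_-\Big).$$

Indeed, suppose that $e$ straddles $h\in[-R,R]$. If $x_u\le R$, then $e$ straddles all of $(h,x_u)\subseteq[-R,R]$, an interval of length at least $t_e(h)$. The case $x_v\ge-R$ is symmetric. Otherwise, $e$ straddles all of $[-R,R]$, and $t_e(h)\le R+\min\{x_u,-x_v\}$. The claim follows because $q$ has tail $u$ or head $v$.

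Let $Q_K$ consist of the edges of $Q^*(G)$ that cross a cut of $\Theta_K$. Each covers at most two edges of a matching. So, for every $M$,

$$\int_{\Theta_K}\operatorname{loss}_\theta(M)\,d\nu(\theta)\le2\sum_{q\in Q_K}\operatorname{span}(q)B(q).$$

We bound the expected contribution of each term of $B$.

**The integral term.** Fix $h$, and let $\Lambda$ be the highest layer that contains a load below $h$. (If there is none, no edge meets $h$.) An edge that meets $h$ has its tail in $\Lambda$ or higher, and its head in $\Lambda$ or lower. If it belongs to $Q_K$, it therefore crosses one of at most two specific cuts of $\Theta_K$: the largest that does not contain $\Lambda$, or the smallest that does. By (3), these edges have expected total span at most $4\gamma K$. Integrating over $h$ gives $O(\gamma KR)$.

**The tail term.** Let $S$ be one of the two specific cuts for $h=0$. Averaging over the random order replaces $(x_p)_+$ by the mean $a(p)$ of $x_+$ over the layer of position $p$. The function $a$ is nonnegative and does not increase from one layer to the next. So on $S$ we can write $a=\sum_{S'}b_{S'}\mathbf 1_{S'}$, where $S'$ ranges over the cuts contained in $S$ and $b_{S'}\ge0$. An edge that crosses $S$ and has its tail in $S'$ also crosses $S'$. By (3) and (1),

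$$\mathbb E\sum_{q\text{ crossing }S}\operatorname{span}(q)\,(x_{\operatorname{tail}(q)})_+\le\gamma\sum_{S'}b_{S'}|S'|=\gamma\sum_{p\in S}(x_p)_+\le\gamma\max_{j\le|S|}P_j(x)\le3\gamma P_K(x).$$

**The head term.** The mean of $x_-$ over a layer is largest in the lowest layer, which has at least $n/3$ positions. By (1), $\sum_p(x_p)_-=\max_jP_j(x)\le3nP_K(x)/K$. So every such mean is at most $9P_K(x)/K$. By (3), the edges crossing $S$ contribute at most $18\gamma P_K(x)$. ∎

### 4.2 Continuous loads

Suppose that $W=\nu(\Theta_K)>0$, and define

$$\Phi(x)=\int_{\Theta_K}P_{k_\theta}(x)\,d\theta.$$

Given the graph and the order, let $\xi\in[0,1]$ be the largest fraction of $\Phi(x)$ that any move can remove. If $x=0$, let $\xi=0$.

**Claim 8.** *For every $\gamma$-barrier in the continuous case, $\mathbb E\,\xi=O(\gamma/W)$.*

*Proof.* Assume $x\ne0$ and take $R=2P_K(x)/K$. Let $\theta\in\Theta_K$ and $k=k_\theta$, and let $h$ be the $k$-th largest entry of the new vector $x'$.

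If $|h|>R$, then Lemma 1 and (1) give $P_k(x')\ge kR/2\ge P_k(x)$. Otherwise, apply Lemma 1 with $S=S_\theta$. No short edge crosses $S_\theta$, so $P_k(x')\ge P_k(x)-\operatorname{loss}_\theta(M)$.

By Lemma 7, the largest possible decrease of $\Phi$ has expectation $O(\gamma P_K(x))$. By (1), $\Phi(x)\ge WP_K(x)/3$. ∎

*Proof of Lemma 6 for continuous loads.* Choose $K$ with $W\ge\psi/(32\log n)$, and let $Z=\int_{\Theta_K}k_\theta\,d\theta$. Initially $\Phi(x_0)\ge\Phi(y)\ge\psi Z/2$. A vector with gap at most $\tau$ has $\Phi\le\tau Z<\Phi(x_0)/2$. So the gap exceeds $\tau$ as long as the values of $\xi$ in the rounds so far sum to at most $1/2$. By Claim 8 and Markov's inequality, with probability at least $1/2$ this holds through round $\lfloor t\rfloor$, for some $t=\Omega(W/\gamma)$. Hence $\mathrm{OPT}\ge t/2$. ∎

### 4.3 Integral loads

In the integral case, short edges may cross the cuts, and (3) says nothing about them. Greedy cannot use these edges, but a competitor with different loads can. We show that they do not help the competitor get below a sufficiently gentle staircase.

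**Gates.** List the cuts as $S_1\subseteq\dots\subseteq S_N$, one for each level of $\Theta$, and let $k_j=|S_j|$. Repetitions are allowed. A short edge has length at most $1$, so it crosses $S_j$ for at most one index $j$.

Form $\lfloor N/9\rfloor$ disjoint *blocks* of nine consecutive indices. A block is *narrow* if its last cut is at most twice as large as its first. At most $\log n$ blocks are not narrow. If at least half of the blocks are narrow, keep only those. Otherwise keep all blocks. The number $m$ of blocks kept satisfies $\psi/300\le m\le\psi$, and

$$\text{either all kept blocks are narrow, or } m\le2\log n.\tag{5}$$

In each kept block we choose one index $c$, its *gate*. Number the indices of the block $1,\dots,9$, and let $p\in\{3,4,5,6\}$ maximize $|S_{p+1}\setminus S_p|$. Choose $c=p+3$ if $p\le4$, and $c=p-2$ otherwise. Note that $c-2$ and $c+2$ lie in the block.

Let $S^-$ and $S^+$ be the cuts of the previous and next gates, or $\emptyset$ and $V$ when these do not exist. Put

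$$U=S_c\setminus S^-,\qquad U'=S_{c-2}\setminus S^-,\qquad L=S^+\setminus S_c,\qquad L'=S^+\setminus S_{c+2}.$$

If $p\le4$, then $U'$ contains $S_{p+1}\setminus S_p$, while $U\setminus U'$ consists of two differences that are no larger. If $p\ge5$, the same holds for $L'$ and $L$. Thus

$$|U'|\ge|U|/3\quad\text{or}\quad|L'|\ge|L|/3.\tag{6}$$

**Staircases.** Let $f=\frac16\sum_{\text{gates }c}\mathbf 1_{S_c}$. For each real $g\ge m/9$, define the *deficiency* of $x$ relative to the lowered staircase $f-g$:

$$H_g(x)=\max_{0\le k\le n}\big(P_k(f-g)-P_k(x)\big).$$

It is nonnegative and nonincreasing in $g$. The largest entry of $f-g$ is $m/6-g\le m/18$. Also, $P_n(f-g)\le0$, since each cut has size at most $2n/3$.

The maximized expression is convex in $k$ on each of the intervals into which the gate sizes divide $[0,n]$. So, whenever $H_g(x)>0$, the maximum is attained at a gate size. At a gate size $k$ we have

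$$P_k(f-g)\le km/18\le k\psi/2\le P_k(y)\le P_k(x_0).$$

Hence $H_g(x_0)=0$ for all $g\ge m/9$.

Consider a round that turns $x$ into $x'$ using a matching $M$. Take $R=m$ in the definition of the loss. For each index $j$ and each gate $c$, let

$$\rho_j=\frac{\operatorname{loss}_j(M)}{P_{k_j}(x)+k_jm},\qquad \chi_c=72\,m\log n\cdot(\rho_{c-2}+\rho_c+\rho_{c+2}).$$

If $K\le k_j<2K$, the denominator is at least $(P_K(x)+Km)/3$ by (1). Applying Lemma 7 for each $K$ shows that, given any past,

$$\mathbb E\sum_c\chi_c=O(\gamma m\log^2n).\tag{7}$$

**Claim 9.** *For every gate $c$, with $k=k_c$, and every $g\ge m/9$,*

$$P_k(f-g)-P_k(x')\le H_g(x)+k\chi_c.$$

*Proof.* Let $A=P_k(f-g)-H_g(x)\le km/18$. We must show that $P_k(x')\ge A-k\chi_c$. Let $h\in\Gamma$ be the $k$-th largest entry of $x'$, and let $\rho=\rho_{c-2}+\rho_c+\rho_{c+2}$. Since $P_k(x')\ge k|h|/2$, we may assume that $|h|\le m$ and $\chi_c<m$. The latter means that $\rho<1/(72\log n)$.

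**Choosing a cut.** We find $j\in\{c-2,c,c+2\}$ such that no short edge crossing $S_j$ straddles $h$, and

$$P_{k_j}(x)+(k-k_j)h\ge A+\kappa,\tag{8}$$

where $\kappa=|L|/6$ if $j=c+2$, and $\kappa=0$ otherwise.

If no short edge crossing $S_c$ straddles $h$, take $j=c$. Then (8) holds by the definition of $H_g$.

Otherwise, such an edge has its heavier endpoint in $S_c\setminus S_{c-1}$ and its lighter endpoint in $S_{c+1}\setminus S_c$. In particular, $U$ and $L$ are nonempty. The layers are sorted, and all loads differ from $h$ by integers. So all loads in $S_{c-1}$ are at least $h+1$, and all loads outside $S_{c+1}$ are at most $h-1$. A short edge crossing $S_{c-2}$ lies inside $S_{c-1}$, and a short edge crossing $S_{c+2}$ lies outside $S_{c+1}$. Neither straddles $h$.

Let $\alpha$ be the value of $f-g$ on $U$, so that its value on $L$ is $\alpha-1/6$. By the definition of $H_g$,

$$P_{|S^-|}(x)\ge A-\alpha|U|,\qquad P_{|S^+|}(x)\ge A+(\alpha-\tfrac16)|L|.$$

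Add the loads of $U'$ to the first inequality, and subtract those of $L'$ from the second. This gives

$$\begin{aligned}P_{k_{c-2}}(x)+(k-k_{c-2})h&\ge A-(\alpha-h)|U|+|U'|,\\ P_{k_{c+2}}(x)+(k-k_{c+2})h&\ge A+(\alpha-h-\tfrac16)|L|+|L'|.\end{aligned}$$

If $\alpha-h\le|U'|/|U|$, take $j=c-2$. Otherwise take $j=c+2$. By (6), the second right-hand side is then at least

$$A+\left(\frac{|U'|}{|U|}+\frac{|L'|}{|L|}-\frac16\right)|L|\ge A+\frac{|L|}6.$$

**Paying for the long edges.** Apply Lemma 1 to $S_j$, and then use (8) and $|h|\le m$:

$$\begin{aligned}P_k(x')&\ge P_{k_j}(x)+(k-k_j)h-\rho\,\big(P_{k_j}(x)+k_jm\big)\\&\ge(1-\rho)(A+\kappa)+\rho(k-k_j)h-\rho k_jm\\&\ge A+\kappa/2-3\rho m\max\{k,k_j\}.\end{aligned}$$

If $k_j\le2k$, we are done. Otherwise, $j=c+2$ and the block is not narrow. By (5), $m\le2\log n$, so $3\rho m\le1/12$. Since $k_j\le k+|L|$ and $\kappa/2=|L|/12$, we get $P_k(x')\ge A-3\rho mk\ge A-k\chi_c$. ∎

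Claim 9 allows a large error at a large gate. However, lowering the staircase by $\sigma$ removes $\sigma k$ from the deficiency at size $k$. We use this to discard the large gates, one scale at a time. Let $x_s$ denote the load vector after round $s$, and let $\sigma=m/(C_1\log n)$ for a sufficiently large absolute constant $C_1$.

**Claim 10.** *If the values $\chi_c$, over all gates and the first $t$ rounds, sum to at most $3\sigma^2$, then $x_s$ has gap at least $m/36$ for every $s\le t$.*

*Proof.* Let $g_i=m/9+2i\sigma$ and $K_i=2^{-i}nm/\sigma$. We prove by induction on $i$ that

$$H_{g_i}(x_s)\le\sigma K_i\quad\text{for all }s\le t.$$

For $i=0$, this is the trivial bound $nm$. Assume that it holds for $i$.

Let $g\in[g_i+\sigma,g_{i+1}]$, and suppose that $H_g(x_s)>0$. Then $s\ge1$, and the maximum is attained at a gate size $k$. We have

$$\sigma K_i\ge H_{g_i}(x_s)\ge H_g(x_s)+\sigma k,\qquad\text{so}\quad k<K_i.\tag{9}$$

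By Claim 9, $H_g(x_s)\le H_g(x_{s-1})+K_i\chi_c$ for each gate $c$ of size $k$.

Next, a given size $k$ attains the maximum for only a small set of shifts $g$. Write $x=x_s$, and use the subscript $(k)$ for the $k$-th largest entry. Comparing $k$ with $k-1$ and $k+1$ gives

$$f_{(k+1)}-x_{(k+1)}\le g\le f_{(k)}-x_{(k)}.$$

This interval has length at most $f_{(k)}-f_{(k+1)}$, which is $1/6$ times the number of gates of size $k$.

It follows that in round $s$, the integral $\int_{g_i+\sigma}^{g_{i+1}}H_g\,dg$ grows by at most $(K_i/6)\sum_c\chi_c$. It starts at zero, so it stays at most $K_i\sigma^2/2$. As $H_g$ is nonincreasing in $g$, we obtain $H_{g_{i+1}}(x_s)\le K_i\sigma/2=\sigma K_{i+1}$. This completes the induction.

Now take $i=\lceil\log(nm/\sigma)\rceil$, so that $K_i\le1$. By (9), $H_g(x_s)=0$ for $g=g_i+\sigma$. For large enough $C_1$, we have $(2i+1)\sigma\le m/36$. Hence

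$$P_1(x_s)\ge P_1(f-g)\ge\frac m6-\frac m9-\frac m{36}=\frac m{36}.$$

The smallest entry of $x_s$ is at most $0$, and the claim follows. ∎

*Proof of Lemma 6 for integral loads.* By (7) and Markov's inequality, with probability at least $1/2$ the hypothesis of Claim 10 holds for $\lfloor t\rfloor$ rounds, where

$$t=\Omega\left(\frac{\sigma^2}{\gamma m\log^2n}\right)=\Omega\left(\frac{\psi}{\gamma\log^4n}\right).$$

Since $m/36\ge\psi/10800>\tau$, we get $\mathrm{OPT}\ge t/2$. ∎

### 4.4 Near instance optimality

We can now prove the main result.

**Theorem 11.** *Fix an environment, a target $\tau>0$ (with $\tau\ge1$ for integral loads), and initial loads with gap $\mathrm{gap}_0\ge2\tau$. Against every adversary, every $\beta$-greedy algorithm reaches gap at most $2C_0\tau$ within an expected number of rounds that is*

$$O\left(\frac{\mathrm{OPT}}\beta\cdot\log^7n\cdot\log\frac{\mathrm{gap}_0}\tau\right).$$

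*For continuous loads, $\log^7n$ may be replaced by $\log^4n$. In particular, this holds for Greedy with $\beta=1/8$.*

*Proof.* Assume that $\mathrm{OPT}<\infty$. The algorithm only averages, so every vector $y$ that it reaches satisfies $y\preceq x_0$. Its largest load never increases, and its smallest load never decreases.

Consider a phase that starts with $\|y\|_\infty=\psi\ge C_0\tau$. Take any round of this phase in which the largest load still exceeds $3\psi/4$. Condition on the past and on the adversary's choice $\mathcal D$, and write the expected decrease of $\phi$ as $\beta\delta\psi$. Lemmas 5 and 6 give $\mathrm{OPT}=\Omega(1/(\delta\log^6n))$. So the expected decrease is

$$\Omega\left(\frac{\beta\psi}{\mathrm{OPT}\cdot\log^6n}\right).$$

The potential $\phi$ ranges over an interval of length at most $\nu(I)\ln(n+1)=O(\psi\log n)$. Summing the expected decreases shows that the largest load falls to at most $3\psi/4$ within $O(\beta^{-1}\mathrm{OPT}\log^7n)$ expected rounds.

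Negating all loads exchanges heads and tails. It preserves covers, gaps and the relation $\preceq$. So the same argument raises the smallest load to at least $-3\psi/4$ within the same time bound, and this ends the phase.

After $O(\log(\mathrm{gap}_0/\tau))$ phases we have $\|y\|_\infty<C_0\tau$. For continuous loads, Lemma 6 saves a factor of $\log^3n$. ∎

**An example with local noise.** Barriers are often easy to exhibit directly. Let the adversary choose a path through all nodes. Let the noise add each pair at distance between $2$ and $r$ on this path with probability $k/(nr)$, so that at most $k$ edges are added in expectation.

Start from the integral loads $1,\dots,n$, with $n$ large, and let $y=x_0$ be sorted along the path. Take $\psi=(n-1)/2$ and $\Theta=I$. Only noise edges are long, and those crossing a given cut have expected total length at most $kr^2/n$. Every cut has size $\Omega(n)$, so this is a barrier with $\gamma=O(kr^2/n^2)$. By Lemma 6, every matching-based algorithm needs $\tilde\Omega(n^3/(kr^2))$ expected rounds just to reach gap $\psi/C_0$. In comparison, $\tilde O(n^2/k)$ rounds suffice for gap $1$ under uniform noise [9].

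## 5 Tight bounds for graph families

Throughout this section, the environment is a family $\mathcal F$ of connected graphs closed under relabeling.

### 5.1 Continuous load balancing

**Theorem 12.** *Let $\lambda=\lambda(\mathcal F)$ and $T\ge2\tau$. From any continuous loads of total $T$, Greedy reaches gap $\tau$ in $O(\lambda^{-1}\log(T/\tau))$ expected rounds.*

*Conversely, suppose that $T/\tau\ge n^2$, that $\lambda$ is below a suitable absolute constant, and that all the load starts at one node. Then an adversary can force every matching-based algorithm to use $\Omega(\lambda^{-1}\log(T/\tau))$ rounds.*

*Proof.* **Upper bound.** Suppose that $y$ has gap above $\tau$, so $\|y\|_2\ge\tau/\sqrt2$. Sort its entries, and shrink to zero every difference between consecutive entries that is smaller than $d_0$. Shift the result to have sum zero, and call it $f$. Then $\|f-y\|_2\le n^{3/2}d_0\le\|y\|_2/2$.

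The vector $f$ is constant on short edges, and differs by at most $d(e)$ across any edge $e$. So the current graph has a matching of long edges with $\sum d(e)^2\ge\lambda\|y\|_2^2/4$. Every $\eta$-cover retains at least a $(1-\eta)^2/2$ fraction of this sum.

Averaging $e$ decreases $\|y\|_2^2$ by $d(e)^2/2$. Hence $\|y\|_2^2$ shrinks by a factor of $1-\Omega(\lambda)$ in expectation. The gap therefore exceeds $\tau$ after $t$ rounds with probability at most $2(T/\tau)^2e^{-\Omega(\lambda t)}$.

**Lower bound.** Let $G$ and $y$ attain the minimum that defines $\lambda$. Scale $y$ so that all its nonzero differences are at least $d_0$. Let $\mu$ be a median of $y$. Since $\|y-\mu\|_2\ge\|y\|_2$, after possibly negating $y$ we have $\|(y-\mu)_+\|_2^2\ge\|y\|_2^2/2$.

For each power of two $K$, let $I_K=\{\theta\ge\mu:K\le k_\theta<2K\}$. Let $W_K$ be the length of this interval, and let $f_K=\int_{I_K}\mathbf 1_{S_\theta}\,d\theta$. Then $(y-\mu)_+=\sum_Kf_K$. For $K\le K'$,

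$$\langle f_K,f_{K'}\rangle\le2KW_KW_{K'}\le\sqrt{K/K'}\,\big(KW_K^2+K'W_{K'}^2\big).$$

Summing the geometric series gives $\|y\|_2^2=O(\sum_KKW_K^2)$.

The cover $Q^*(G)$ is a union of disjoint directed paths, and hence of two matchings. Write $\operatorname{span}_K$ for the span relative to $I_K$. Then

$$\sum_K\sum_{q\in Q^*(G)}\operatorname{span}_K(q)^2\le\sum_{q\in Q^*(G)}d(q)^2\le2\lambda\|y\|_2^2.$$

So some $K$ with $W_K>0$ satisfies

$$\int_{I_K}\ \sum_{q\text{ crossing }S_\theta}\operatorname{span}_K(q)\,d\theta=\sum_q\operatorname{span}_K(q)^2=O(\lambda KW_K^2).$$

By Markov's inequality, the integrand is $O(\lambda KW_K)$ on a set $\Theta\subseteq I_K$ of measure at least $W_K/2$. All its cuts have size at most $n/2$. This gives a barrier with $\gamma=O(\lambda W_K)$.

Claim 8 now gives $\mathbb E\,\xi=O(\lambda)$. The graph is fixed, so the expectation is only over the order chosen by the adversary. The adversary can thus pick, in every round, an order for which $\xi=O(\lambda)$.

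Initially $\Phi\ge\nu(\Theta)T/2$, whereas gap at most $\tau$ implies $\Phi\le\nu(\Theta)n\tau/2$. So balancing in $t$ rounds requires $(1-O(\lambda))^t\le n\tau/T\le\sqrt{\tau/T}$. ∎

For the family of all connected graphs, $\lambda=\Theta(n^{-2})$. The path gives the upper bound on $\lambda$. For the lower bound, take alternate edges of a path between the extreme entries of $f$. Thus, for large $n$ and $T/\tau\ge n^2$, the $\Omega(n^2)$ bound of [4] strengthens to $\Omega(n^2\log(T/\tau))$.

For the relabelings of a graph with maximum degree $\Delta$ and Laplacian spectral gap $\lambda_2$, Vizing's theorem gives $\lambda_2/(\Delta+1)\le\lambda\le\lambda_2$. In the same range of parameters, grids of fixed dimension $d$ and side $n^{1/d}$ therefore take $\Theta(n^{2/d}\log(T/\tau))$ rounds.

### 5.2 Integral load balancing

**Theorem 13.** *Let $D$ be the largest diameter of a graph in $\mathcal F$. From any integral loads, Greedy reaches gap at most $D$ with probability $1$. Conversely, there are initial loads and an adversary for which no matching-based algorithm ever reaches a gap below $\lfloor D/2\rfloor$.*

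*Proof.* If the gap exceeds $D$, a shortest path between extreme nodes contains a long edge. So, with probability at least $1/8$, Greedy decreases the sum of squared loads by at least $2$. This can happen only finitely many times.

For the converse we use the original, uncentered loads. The first part of Lemma 1 applies to them unchanged. Take $G\in\mathcal F$ and a position $r$ at distance $D$ from some other position. Let the initial loads be $w_v=\lfloor(D-\operatorname{dist}(r,v))/2\rfloor$. In each round, the adversary places the nodes on $G$ so that the loads do not increase with the distance from $r$.

We show that $w\preceq x$ is preserved. The cases $k=1$ and $k=n-1$ of this relation give the claimed gap. Let $A_a=\{v:w_v\ge a\}$. By concavity, it suffices to check $k=|A_a|$ for $1\le a\le\lfloor D/2\rfloor$.

Let $h$ be the $k$-th largest new load. If $h\ge a$, consider the two sets $A_{a+1}$ and $A_a$. If $h\le a-1$, consider $A_a$ and $A_{a-1}$. In either case, the size $j$ of each of the two sets satisfies $P_j(x)+(k-j)h\ge P_k(w)$. By Lemma 1, it remains to show that one of them is crossed by no edge straddling $h$.

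This is clear if one of them is $\emptyset$ or $V$. Otherwise, they differ by two consecutive distance layers. Straddling edges across both sets would put a load below $h$ in the nearer layer and a load above $h$ in the farther one. This contradicts the placement. ∎

## 6 Discussion

Against an adversary that can relabel the nodes, global coordination, memory and deliberate unbalancing together gain at most a constant factor in the gap and logarithmic factors in the time. To understand matching-based load balancing in a new model of this kind, up to these factors, it is enough to analyze Greedy.

Neither of the two structural assumptions of Theorem 11 can simply be dropped. On a fixed path with sorted integral loads $1,\dots,n$, Greedy never moves, while a centralized algorithm balances in $O(n)$ rounds. So closure under relabeling is needed. From the same loads, a centralized algorithm with two exchanges per node can shift one token from a heaviest to a lightest node in every round, on any connected graph. So the theorem does not extend to such competitors.

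Three questions remain open. The first is whether the factor $2C_0$ in the gap can be lowered to $2$, which the example in the introduction shows to be the best possible for averaging algorithms. The second is how many of the logarithmic factors in Theorem 11 are necessary. The third is whether its guarantee can be achieved on graphs of unbounded degree with only constantly many message exchanges per round.

## References

[1] W. Aiello, B. Awerbuch, B. Maggs and S. Rao. Approximate load balancing on dynamic and asynchronous networks. *STOC*, 1993.

[2] P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.

[3] P. Berenbrink, T. Friedetzky, D. Kaaser and P. Kling. Tight & simple load balancing. *IPDPS*, 2019.

[4] M. Dinitz, J. Fineman, S. Gilbert and C. Newport. Load balancing with bounded convergence in dynamic networks. *INFOCOM*, 2017.

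[5] M. Dinitz, J. Fineman, S. Gilbert and C. Newport. Smoothed analysis of dynamic networks. *Distributed Computing*, 2018.

[6] L. Feuilloley, J. Hirvonen and J. Suomela. Locally optimal load balancing. *DISC*, 2015.

[7] B. Ghosh, F. T. Leighton, B. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. Richa, R. Tarjan and D. Zuckerman. Tight analyses of two local load balancing algorithms. *SIAM Journal on Computing*, 1999.

[8] B. Ghosh and S. Muthukrishnan. Dynamic load balancing by random matchings. *Journal of Computer and System Sciences*, 1996.

[9] S. Gilbert, U. Meir, A. Paz and G. Schwartzman. On the complexity of load balancing in dynamic networks. *SPAA*, 2021. arXiv:2105.13194.

[10] B. Haeupler, D. Wajc and G. Zuzic. Universally-optimal distributed algorithms for known topologies. *STOC*, 2021.

[11] A. Israeli and A. Itai. A fast and simple randomized parallel algorithm for maximal matching. *Information Processing Letters*, 1986.

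[12] U. Meir, A. Paz and G. Schwartzman. Models of smoothing in dynamic networks. *DISC*, 2020.

[13] S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

[14] A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[15] S. Roch. Bounding fastest mixing. *Electronic Communications in Probability*, 2005.

[16] T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. *FOCS*, 2012.

[17] T. Shiraga and S. Kijima. An analysis of load-balancing algorithms on edge-Markovian evolving graphs. arXiv:2208.12130, 2022.
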